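\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bC}{\mathbf{C}}

\begin{document}

\title{Delay Limits of Coded Caching in Heavily Loaded Multicast Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server with $M$ files of equal size broadcasts at $R$ files per second to $L$ users, who have caches and issue requests as independent Poisson processes. Simulations suggest that uncoded multicasting overtakes coded caching at high load. We prove an asymptotic form of this against all stationary, zero-error schemes, allowing nonlinear codes and time-varying caches. If the users share a popularity profile $p_1\ge\dots\ge p_M$ and an integer cache size $C<M$, the minimum mean delay is asymptotic to $D_0=(\sum_{i>C}\sqrt{p_i})^2/(2R)$, and an uncoded scheme attains it. This holds uniformly in the profile and in $L$, provided $D_0$ is long compared with one file transmission and the corresponding backlog of requests is large compared with $M+LC$.

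For arbitrary request rates, coding can gain an unbounded factor even in heavy traffic. Nevertheless, under analogous conditions on delay and backlog, uncoded multicasting with caches of $a>1$ times the mean occupancy is within a factor $a/(a-1)+o(1)$ of the optimum. This factor has the right order as $a\to1$. Under a stronger load condition, we also find the asymptotic optimum for a common profile with packet erasures.
\end{abstract}

\section{Introduction}
On a wireless downlink, one transmission can serve all the users who are waiting for a file. If the users have caches, a coded transmission can also serve users who are waiting for different files. Coding is much more costly to implement than plain multicasting. It is therefore important to know how much delay it can save when the link is congested.

Two lines of work bear on this question. The first is coded caching \cite{MAN}, which minimizes the data needed to serve one batch of requests. Its optimum is known within constant factors for uniform demands \cite{YMA} and for several models of nonuniform popularity (\cite{HKD,ZLW}). Multiple requests per user are studied in \cite{JTLC}, and differing user preferences in \cite{BE}. For a single user and one request, it is optimal to cache the most popular files \cite{WLG1}. Schemes for requests that arrive over time are proposed in \cite{NMA,RK,You}.

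The second line is broadcast scheduling, which minimizes the mean delay. Among uncoded schedules, a file should be sent with frequency proportional to the square root of its popularity (\cite{AW,VH}). Periodic schedules come close to the resulting bound \cite{BNP}. Caches are added in \cite{AFZ,ST}, and coding against packet loss in \cite{FXB}. The usual proof of the square-root bound counts the transmissions of each file. It does not apply when a transmission may depend on many files.

Panju, Raghu, Sharma and Ramachandran \cite{Panju} brought the two settings together in a queue that merges requests for the same file. They simulated seven schemes and found that coded caching does better at low request rates, while uncoded multicasting takes over at high rates. This leaves open whether a better code would reverse the conclusion. To decide this, one needs a lower bound on queuing delay that covers every code and every cache update rule and has the correct leading constant. We are not aware of an earlier bound of this kind.

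We obtain such a bound for stationary schemes with files of equal size and error-free decoding. By \emph{heavy traffic} we mean that the delay is long compared with one file transmission, and the mean number of waiting requests is large compared with the library size plus the total cache size. Our contributions are the following.
\begin{enumerate}
\item For a common popularity profile and a common integer cache size, we determine the minimum mean delay in heavy traffic, including its constant (Theorem~\ref{th:common}). It is attained by caching the most popular files and sending the others uncoded according to the square-root rule.
\item For arbitrary request rates and cache sizes, we bound the minimum mean delay on both sides by one convex program (Theorem~\ref{th:general}). In heavy traffic, uncoded multicasting with twice the mean cache occupancy has at most $2+o(1)$ times the delay of any coded scheme.
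\item Suppose that in the setting of item 1 each user receives each packet with probability $\gamma$. Under a stronger load condition, the minimum delay is asymptotically $1/\gamma$ times as large, even with channel knowledge at the server (Theorem~\ref{th:errors}).
\item We show by examples that neither the load condition nor the common profile can be dropped from item 1, and that item 2 needs the larger caches.
\end{enumerate}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:uncoded} analyzes the uncoded scheme, and Section~\ref{sec:coded} proves the lower bounds and the three theorems. The examples are in Section~\ref{sec:compare}, and open questions are in Section~\ref{sec:conclusion}.

\section{System Model}\label{sec:model}
The library $W=(W_1,\dots,W_M)$ consists of independent, uniformly distributed strings of $F$ bits. Data and entropy are measured in files, and $W_B=(W_i)_{i\in B}$. The shared link carries $R$ files per second. User $j\in\{1,\dots,L\}$ has a cache of size $C_j$. As in \cite{Panju}, it requests file $i$ according to a Poisson process of rate $\lambda_{ij}$, and these processes are independent. We write $\bC=(C_1,\dots,C_L)$ and
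\[
\Lambda=\sum_{i,j}\lambda_{ij},\qquad \pi_{ij}=\frac{\lambda_{ij}}{\Lambda},\qquad \Gamma=M+\sum_jC_j .
\]

The requests, control decisions and random seeds are collected in a variable $\omega$. It is independent of $W$, and the users are told it for free. Given $\omega$, the server emits symbols at a locally finite set of times. Each symbol is an arbitrary function of $W$. Let $X_I$ denote the symbols emitted in the interval $I$. The content $Z_j(t)$ of cache $j$ at time $t$ is also an arbitrary function of $W$. Requests, emissions and caches are jointly stationary.

All entropies are taken over $W$ with $\omega$ fixed. They are thus random variables, and $\E$ and $\Pp$ refer to $\omega$. A \emph{scheme} must satisfy the following conditions.
\begin{enumerate}
\item[(A1)] $\E H(X_{(0,s]})\le Rs$ for all $s\ge0$.
\item[(A2)] $\E H(Z_j(0))\le C_j$ for all $j$.
\item[(A3)] For $t<t'$, $Z_j(t')$ is a function of $Z_j(t)$ and $X_{(t,t']}$.
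\end{enumerate}

A request may be decoded from the cache at its arrival and from everything sent afterwards. Thus a request of user $j$ for file $i$ at time $t$ has delay
\[
V_{ij}(t)=\min\{s\ge0: H(W_i\mid Z_j(t),X_{(t,t+s]})=0\},
\]
with $\min\emptyset=\infty$. Each request has an unlimited receive buffer of its own, but anything kept from before its arrival counts as cache. By (A3), $t+V_{ij}(t)$ is nondecreasing in $t$.

Let $D$ be the mean delay of a request, and $N_i$ the mean number of pending requests for file $i$. Little's law gives
\begin{equation}\label{eq:little}
\Lambda D=\sum_iN_i .
\end{equation}
We denote by $D^*$ the infimum of $D$ over all $F$ and all schemes that emit single bits at least $1/(RF)$ seconds apart. Our upper bounds respect this limit. Our lower bounds use only (A1)--(A3), and hold even if the server knows future requests.

The model includes all static placements, coded or not. It also includes the stable schemes with least-recently-used caches in \cite{Panju}, if the file being received is counted as part of the cache.

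\section{Performance Analysis: Uncoded Multicasting}\label{sec:uncoded}
The scheme in this section combines known ideas: the square-root rule \cite{AW}, the rounding of periods \cite{BNP}, and caching a file for a while after it is broadcast \cite{AFZ}. We need bounds that are uniform in $M$ and $L$, so we give the analysis in full. Throughout the paper $0<\eps\le1/3$, and
\[
K_\eps=3m\log_2m,\qquad m=\lceil3/\eps\rceil .
\]

\subsection{Periodic multicast queue}
The server releases each file periodically into a first-in-first-out (FIFO) transmission queue.

\begin{prop}\label{pr:schedule}
Let $r_i\ge0$ and $\sum_ir_i\le R$. There is a stationary schedule, independent of the requests, in which each file with $r_i>0$ is released with a period $\tau_i\le(1+\eps)/r_i$. Every transmission ends within $K_\eps/R$ seconds of its release.
\end{prop}
\begin{proof}
Take $R=1$. Call a periodic sequence of releases a \emph{source}. Give file $i$ a source whose frequency is $r_i/(1+\eps)$, rounded up to an integer power of $2^{1/m}$. The frequencies sum to at most
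\[
\frac{1+1/m}{1+\eps}\le1-\frac1m .
\]
While two sources have the same frequency, interleave them into one source of twice that frequency. At the end all frequencies are distinct.

Divide the sources of frequency below $1/(2m^2)$ into at most $m$ classes, so that frequency ratios within a class are powers of two. If $f$ is the largest frequency in a class, the class fits into one source of frequency $2f$, with some releases left empty. Indeed, the releases numbered $2^k$ modulo $2^{k+1}$ have frequency $f/2^k$, and these sets are disjoint for $k=0,1,\dots$. This step adds at most $1/m$ to the total frequency, which is now at most one. The number of sources is at most $m\log_2(2m^2)+1+m\le K_\eps$, since $m\ge9$.

Shift each source independently and uniformly over its full cycle. A closed interval of length $t$ contains at most $t+K_\eps$ releases, and each needs at most one second of service. Hence the FIFO queue has a stationary version whose workload never exceeds $K_\eps$.
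\end{proof}

\subsection{Periodic multicast queue with TTL caches}
For $c=(c_{ij})\in[0,1]^{M\times L}$, put $y_i(c)=\sum_j\pi_{ij}(1-c_{ij})^2$. Define
\begin{equation}\label{eq:G}
G(\bC)=\frac1{2R}\min_c\Big(\sum_i\sqrt{y_i(c)}\Big)^2,
\end{equation}
where the minimum is subject to $\sum_ic_{ij}\le C_j$ for every $j$. This is a convex program. By the Cauchy--Schwarz inequality, if $\sum_ir_i\le R'$ then
\begin{equation}\label{eq:CS}
\sum_i\frac{y_i(c)}{2r_i}\ge\frac1{2R'}\Big(\sum_i\sqrt{y_i(c)}\Big)^2,
\end{equation}
where $0/0=0$. Equality holds when the $r_i$ are proportional to $\sqrt{y_i(c)}$ and sum to $R'$.

\begin{prop}\label{pr:upper}
There is an uncoded scheme with time-to-live (TTL) caches of mean occupancy at most $C_j$ for which
\[
D\le(1+\eps)G(\bC)+K_\eps/R .
\]
\end{prop}
\begin{proof}
Take $c$ optimal in \eqref{eq:G}. If $y_i(c)=0$, every user who requests file $i$ has $c_{ij}=1$ and stores it permanently. Send the other files by Proposition~\ref{pr:schedule}, with the rates that give equality in \eqref{eq:CS} for $R'=R$.

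Let $t_k$ be the release times of file $i$. Until time $t_k+c_{ij}\tau_i$, user $j$ stores the bits of the $k$th transmission as they arrive. It then erases them. The mean occupancy due to file $i$ is at most $c_{ij}$.

For a request in $[t_k,t_k+c_{ij}\tau_i)$, each bit of the $k$th transmission is either in the cache or still to come. This request is served by time $t_k+K_\eps/R$. Any other request in $[t_k,t_{k+1})$ is served by time $t_{k+1}+K_\eps/R$. Requests are independent of the schedule, so their mean delay is at most $(1-c_{ij})^2\tau_i/2+K_\eps/R$. Averaging with the weights $\pi_{ij}$ gives the result.
\end{proof}

The same proof applies to any feasible $c$, with $G(\bC)$ replaced by the objective value at $c$. When all $c_{ij}\in\{0,1\}$, the caches can be static. In particular, rounding the optimal $c$ gives static caches of at most $2C_j$ files, with $4G(\bC)$ in place of $G(\bC)$.

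\section{Coded Multicasting Schemes: Limits on Delay}\label{sec:coded}
We call $V_{ij}=V_{ij}(0)$ the \emph{virtual delay}. It is the time needed to decode, counted from a fixed instant. It can be much larger than the delay of a real request, because the server reacts to real requests. We first bound this difference, and then bound the virtual delays by entropy inequalities.

\subsection{From requests to virtual delays}
Given a scheme, we form an \emph{augmented scheme} as follows. Sample each user at the points of its own Poisson process of rate
\[
\nu=\eps R/\Gamma .
\]
These processes are independent of each other and of $\omega$. When user $j$ is sampled at time $t$, add $Z_j(t)$ to the signal as one symbol. The caches are unchanged. Since $\nu\sum_jC_j\le\eps R$, the augmented scheme satisfies (A1)--(A3) with rate $(1+\eps)R$. Let $V'_{ij}$ be its virtual delays. The construction is a stationary form of the pooling of caches in cut-set bounds (\cite{MAN,WLG2}).

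\begin{prop}\label{pr:reduce}
For each file $i$ and each $w\ge0$,
\begin{multline}\label{eq:reduce}
(1-\eps)\sum_j\lambda_{ij}\E(V'_{ij}-w)^+\\
\le N_i+\frac1\eps+\frac1{\eps^2}\min\Big\{L,\frac1{\nu w}\Big\},
\end{multline}
where $N_i$ refers to the original scheme. For $w=0$ this also holds with $V_{ij}$ in place of $V'_{ij}$.
\end{prop}
\begin{proof}
Fix $i$ and ignore the users with $\lambda_{ij}=0$. Let $u_{j1}<u_{j2}<\cdots$ be the ages at time $0$ of the past requests of user $j$ for file $i$. Let $n_j(u)$ count the ages that are at most $u$. In the original scheme, let $P_j$ be the number of these requests still pending at time $0$. Let $v_j$ be the smallest age of a completed one, or $\infty$ if there is none.

\emph{Step 1: the effect of sampling.}
Call user $j$ \emph{marked} if $v_j<\infty$ and it is sampled in $(-v_j-w,-v_j]$. Let $u^*$ be the least $v_j$ of a marked user, or $\infty$ if there is none. Put $n^*=|\{j:v_j<u^*\}|$. Given $\omega$, the users with finite $v_j$ are marked independently with probability $1-e^{-\nu w}$. Examining them in increasing order of $v_j$ gives
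\begin{equation}\label{eq:nstar}
\E n^*\le\min\Big\{L,\frac1{e^{\nu w}-1}\Big\}\le\min\Big\{L,\frac1{\nu w}\Big\}.
\end{equation}

If $s\ge v_j$, then $V_{ij}(-s)\le s$ by (A3). If $s\ge u^*+w$, the augmented signal in $(-s,0]$ contains a cache sample of a marked user, taken no later than its completed request. This sample and the signal after it determine $W_i$. In both cases $V'_{ij}(-s)\le s$. By stationarity,
\begin{equation}\label{eq:virtual}
\begin{split}
\E(V'_{ij}-w)^+&=\int_w^\infty\Pp[V'_{ij}(-s)>s]\,ds\\
&\le\E\min\{v_j,u^*\}.
\end{split}
\end{equation}
For $w=0$ we have $u^*=\infty$ and no sample is used, so \eqref{eq:virtual} holds for $V_{ij}$ as well.

\emph{Step 2: counting pending requests.}
The ages $v_j$ can depend on the requests in any way. We handle this with a martingale that sums over their possible values. Let $\alpha=e^{-\eps}$, $\beta=e^{-1/\eps}$ and $\eta=1-\alpha-\beta$. For $\eps\le1/3$ we have $\beta\le\eps^2/2$, and so $\eta\ge\eps(1-\eps)$. Define
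\begin{align*}
\xi_j(u)&=\alpha^{n_j(u)}e^{\eta\lambda_{ij}u},\\
Q_j(u)&=\xi_j(u)+\beta\sum_{k=1}^{n_j(u)}\alpha^{k-1}e^{\eta\lambda_{ij}u_{jk}} .
\end{align*}
Then $dQ_j=-\eta\,\xi_j(u-)\,(dn_j-\lambda_{ij}\,du)$. The $Q_j$ are therefore independent positive martingales with $Q_j(0)=1$, and their product is a martingale. Put $Y=\sup_u\sum_j\ln Q_j(u)$. The maximal inequality gives $\Pp[Y>y]\le e^{-y}$, so $\E Y\le1$.

All requests of user $j$ with age below $v_j$ are pending. If $u<v_j$, this gives $Q_j(u)\ge\xi_j(u)\ge\alpha^{P_j}e^{\eta\lambda_{ij}u}$. If $u\ge v_j$, the term with $u_{jk}=v_j$ gives $Q_j(u)\ge\beta\alpha^{P_j}e^{\eta\lambda_{ij}v_j}$. Take logarithms, sum over $j$ and let $u$ increase to $u^*$. We obtain
\[
\eta\sum_j\lambda_{ij}\min\{v_j,u^*\}\le\eps\sum_jP_j+\frac{n^*}{\eps}+Y .
\]
Now take expectations, use $\E\sum_jP_j=N_i$ together with \eqref{eq:nstar} and \eqref{eq:virtual}, and divide by $\eps$.
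\end{proof}

\subsection{Common popularity profile}\label{sec:common}
In this subsection $\lambda_{ij}=\lambda_jp_i$, where $\lambda_j>0$, $p_1\ge\dots\ge p_M>0$ and $\sum_ip_i=1$. All caches have the same integer size $C$, with $0\le C<M$. Put
\[
S=\sum_{i>C}\sqrt{p_i},\qquad D_0=\frac{S^2}{2R}.
\]

The next proof compares conditional entropies over windows of different lengths. This device comes from priority encoding and multilevel diversity coding (\cite{PET,JML}), and was used for batch caching in \cite{HKD}. Here we integrate over the window length, which yields the exact constant for the mean delay.

\begin{prop}\label{pr:sqrt}
In every scheme, $\sum_ip_i\E V_{ij}\ge D_0$ for each user $j$.
\end{prop}
\begin{proof}
We drop the index $j$. For $0\le i\le M$ let
\[
g_i(s)=\E H(Z(0),X_{(0,s]}\mid W_1,\dots,W_i).
\]
By (A1) and (A2), $g_i$ is continuous and $g_0(s)\le C+Rs$. The difference $g_{i-1}(s)-g_i(s)$ is the expectation of $I(W_i;Z(0),X_{(0,s]}\mid W_1,\dots,W_{i-1})$. This information equals one whenever $V_i\le s$. Hence
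\begin{equation}\label{eq:drop}
g_{i-1}(s)-g_i(s)\ge\Pp[V_i\le s].
\end{equation}

We claim that $g_i$ is concave. Consider
\[
U=(Z(0),X_{(0,s+\delta]}),\qquad U'=(Z(\delta),X_{(\delta,s+2\delta]}).
\]
Together they determine $(Z(0),X_{(0,s+2\delta]})$. By (A3), each of them determines $(Z(\delta),X_{(\delta,s+\delta]})$. Submodularity of entropy and stationarity give $g_i(s+2\delta)+g_i(s)\le2g_i(s+\delta)$, which proves the claim. Since $g_i(0)\ge0$, the function
\[
J_i(\tau)=\frac1{\tau^2}\int_0^\tau g_i(s)\,ds=\int_0^1\frac{g_i(\tau x)}{\tau}\,dx
\]
is nonincreasing in $\tau$.

Let $\sigma=S/R$, $q_i=\min\{p_i,p_{C+1}\}$ and $\tau_i=\sigma/\sqrt{q_i}$. Then $\tau_1\le\dots\le\tau_M$, so $J_i(\tau_{i+1})\le J_i(\tau_i)$. Using \eqref{eq:drop} and telescoping,
\begin{align*}
\sum_iq_i\int_0^{\tau_i}\Pp[V_i\le s]\,ds
&\le\sigma^2\sum_i\big(J_{i-1}(\tau_i)-J_i(\tau_i)\big)\\
&\le\sigma^2J_0(\tau_1)\\
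&\le\sigma C\sqrt{p_{C+1}}+\sigma^2R/2 .
\end{align*}
Also $\sum_iq_i\tau_i=\sigma C\sqrt{p_{C+1}}+\sigma S$. Subtracting, we get
\[
\sum_ip_i\E V_i\ge\sum_iq_i\int_0^{\tau_i}\Pp[V_i>s]\,ds\ge\sigma S-\frac{\sigma^2R}2 ,
\]
and the right side equals $D_0$.
\end{proof}

\begin{theorem}\label{th:common}
With a common profile and a common integer cache size $C<M$, every scheme satisfies
\begin{equation}\label{eq:common}
D\ge(1-3\eps)D_0-\frac{3\Gamma}{\eps^4\Lambda},\qquad\Gamma=M+LC.
\end{equation}
An uncoded scheme that stores files $1,\dots,C$ permanently has $D\le(1+\eps)D_0+K_\eps/R$. Consequently $D^*/D_0\to1$ along any sequence of such systems for which
\begin{equation}\label{eq:heavy}
RD_0\to\infty\quad\text{and}\quad\Lambda D_0/\Gamma\to\infty .
\end{equation}
\end{theorem}
\begin{proof}
For the upper bound, use the scheme of Proposition~\ref{pr:upper} with $c_{ij}=1$ for $i\le C$ and $c_{ij}=0$ otherwise.

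For the lower bound, let $w_i=0$ for $i\le C$ and $w_i=\eps S/(2R\sqrt{p_i})$ for $i>C$. Then
\[
\sum_ip_iw_i=\eps D_0,\qquad\sum_{i>C}\frac1{\nu w_i}=\frac{2\Gamma}{\eps^2}.
\]
Proposition~\ref{pr:sqrt}, applied to the augmented scheme, gives
\[
\sum_ip_i\E(V'_{ij}-w_i)^+\ge\frac{D_0}{1+\eps}-\eps D_0\ge(1-2\eps)D_0
\]
for each $j$. Sum \eqref{eq:reduce} over $i$ with $w=w_i$ and use \eqref{eq:little}:
\[
(1-3\eps)\Lambda D_0\le\Lambda D+\frac M\eps+\frac{LC}{\eps^2}+\frac{2\Gamma}{\eps^4}\le\Lambda D+\frac{3\Gamma}{\eps^4}.
\]
This is \eqref{eq:common}. For the last assertion, pass to the limit with $\eps$ fixed and then let $\eps\to0$.
\end{proof}

The optimal caches are static, so the theorem also holds when the cache limit is enforced at all times. The profile and the parameters $M$, $L$ and $C$ may all vary in \eqref{eq:heavy}. A user need not request each file often. For example, take a uniform profile, $C=M/2$ and $\lambda_j=\lambda$. Then \eqref{eq:heavy} holds as soon as $M\to\infty$ and $\lambda/R\to\infty$, however slowly. If instead $C=o(M)$ and $L\to\infty$, it holds even when $\lambda/R$ tends to zero slowly enough.

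The order of service does matter. With no caches and a Zipf profile of exponent one, $D_0\sim2M/(R\ln M)$. Sending the files in turn, as a saturated FIFO multicast queue does, gives about $M/(2R)$.

\subsection{Arbitrary request rates}
When the users rank the files differently, no single order of conditioning suits them all. We instead assign to each file one rate that is valid for all the users at once, and charge any faster decoding to the caches. The minimization in the proof is the standard convolution of submodular functions \cite{Fuj}. Comparing with an optimum that has a smaller cache follows \cite{SleatorTarjan}.

\begin{prop}\label{pr:simulate}
Let $a,b>1$ with $1/a+1/b=1$. For every scheme there are $r_i\ge0$ and $c_{ij}\in[0,1]$ such that
\[
\sum_ir_i\le bR,\qquad\sum_ic_{ij}\le aC_j\ \text{ for all }j,
\]
and, for all $i$, $j$ and $s>0$,
\begin{equation}\label{eq:dominate}
\Pp[V_{ij}\le s]\le c_{ij}+r_is .
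\end{equation}
\end{prop}

The right side of \eqref{eq:dominate}, capped at one, is the delay distribution for instantaneous transmissions with period $1/r_i$ and a TTL of $c_{ij}/r_i$.

\begin{proof}
\emph{Step 1: a set of files common to all users.}
Fix $\omega$. For a bounded interval $I$ and a set $B$ of files, let
\begin{align*}
\phi(I,B)&=|B|+bH(X_I\mid W_B)\\
&=bH(X_I,W_B)-(b-1)|B| .
\end{align*}
Submodularity of entropy gives
\begin{multline}\label{eq:submod}
\phi(I\cup I',B\cup B')+\phi(I\cap I',B\cap B')\\
\le\phi(I,B)+\phi(I',B').
\end{multline}
Hence the minimizers of $\phi(I,\cdot)$ are closed under unions. Let $B(I)$ be the largest one. By \eqref{eq:submod} and the minimality of $B(I)$,
\begin{equation}\label{eq:absorb}
\phi(I',B\cup B(I))\le\phi(I',B)\quad\text{for all }B\text{ and }I'\supseteq I .
\end{equation}
Taking $B=B(I')$ shows that $B(I)\subseteq B(I')$. Write $X_s=X_{(0,s]}$ and $B_s=B((0,s])$. If $E$ is disjoint from $B_s$, comparing $B_s$ with $B_s\cup E$ gives
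\begin{equation}\label{eq:far}
H(W_E\mid X_s,W_{B_s})\ge(1-1/b)|E|=|E|/a .
\end{equation}

Call file $i$ \emph{early} for user $j$ if $V_{ij}<\infty$ and $i\notin B_{V_{ij}}$. Define
\[
c_{ij}=\Pp[i\text{ is early for }j],\qquad r_i=\sup_{s>0}\frac{\Pp[i\in B_s]}s .
\]
If $V_{ij}\le s$, then $i$ is early or $i\in B_s$. This proves \eqref{eq:dominate}.

\emph{Step 2: the sum of the rates.}
For a set $A$ of files, put
\[
\rho(I,A)=\min_{B\supseteq A}\phi(I,B),\qquad h_A(s)=\E\rho((0,s],A)-|A| .
\]
The function $h_A$ is nondecreasing, and $0\le h_A(s)\le bRs$. Applying \eqref{eq:submod} to the two minimizing sets gives
\[
\rho(I\cup I',A)+\rho(I\cap I',A)\le\rho(I,A)+\rho(I',A).
\]
Take $I=(0,s+\delta]$ and $I'=(\delta,s+2\delta]$. By stationarity $h_A$ is midpoint concave. It is monotone and continuous at zero, so it is concave. Thus $h_A(s)/s$ is nonincreasing.

Let $i\notin A$. We always have $\rho(I,A\cup\{i\})\le\rho(I,A)+1$. If $i\in B(I)$, then $\rho(I,A\cup\{i\})=\rho(I,A)$ by \eqref{eq:absorb}. Therefore
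\[
h_A(s)-h_{A\cup\{i\}}(s)\ge\Pp[i\in B_s].
\]
Choose any $s_i>0$, and relabel the files so that $s_1\le\dots\le s_M$. Write $h_i=h_{\{1,\dots,i\}}$ and $h_0=h_\emptyset$. Since $h_i(s_{i+1})/s_{i+1}\le h_i(s_i)/s_i$,
\[
\sum_i\frac{\Pp[i\in B_{s_i}]}{s_i}\le\sum_i\frac{h_{i-1}(s_i)-h_i(s_i)}{s_i}\le\frac{h_0(s_1)}{s_1}\le bR .
\]
The $s_i$ were arbitrary, so $\sum_ir_i\le bR$.

\emph{Step 3: the number of early files.}
Fix $\omega$ and $j$, and write $Z=Z_j(0)$. Let $B^0\subset\dots\subset B^n$ be the distinct values of $B_s$ for $s\ge0$. Put $B^{n+1}=\{1,\dots,M\}$. As $B^0=\emptyset$, the early files are partitioned into the sets $E_k$ of early files in $B^{k+1}\setminus B^k$, $0\le k\le n$.

For $i\in E_k$ we have $B_{V_{ij}}\subseteq B^k$. We can therefore choose $t_k$ with $B_{t_k}=B^k$ and $t_k\ge V_{ij}$ for all $i\in E_k$. Necessarily $t_0<\dots<t_n$. Put $U_k=(X_{t_k},W_{B^k})$ and $U_{n+1}=W$.

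Both $U_k$ and $W_{E_k}$ are functions of $U_{k+1}$. Also, $W_{E_k}$ is a function of $(Z,U_k)$. By \eqref{eq:far},
\begin{align*}
|E_k|/a\le H(W_{E_k}\mid U_k)&=I(Z;W_{E_k}\mid U_k)\\
&\le H(Z\mid U_k)-H(Z\mid U_{k+1}).
\end{align*}
Summing over $k$ shows that at most $aH(Z)$ files are early. Taking expectations gives $\sum_ic_{ij}\le aC_j$.
\end{proof}

\begin{theorem}\label{th:general}
For arbitrary rates $\lambda_{ij}$, arbitrary cache sizes $C_j$ and every $a>1$,
\begin{multline}\label{eq:general}
\Big(1-\frac1a-4\eps\Big)G(a\bC)-\frac{\Gamma}{\eps^5\Lambda}\le D^*\\
\le(1+\eps)G(\bC)+\frac{K_\eps}R .
\end{multline}
Consequently, if $a$ is fixed, $RD^*\to\infty$ and $\Lambda D^*/\Gamma\to\infty$, then uncoded multicasting with TTL caches of mean occupancy at most $aC_j$ achieves mean delay at most $\big(\frac a{a-1}+o(1)\big)D^*$.
\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{pr:upper}. For the lower bound, take a scheme with $D<\infty$. We may assume that $1-1/a>4\eps$. Let $a'=(1-\eps)a>1$ and $b'=a'/(a'-1)$. Then
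\begin{equation}\label{eq:bprime}
(1-\eps)/b'=1-\eps-1/a>3\eps .
\end{equation}
Apply Proposition~\ref{pr:simulate} with $(a',b')$ to the augmented scheme. The rates $r_i$ sum to at most $R'=(1+\eps)b'R$, and $R'\le R/(3\eps)$ by \eqref{eq:bprime}. The numbers $c'_{ij}=\min\{1,c_{ij}/(1-\eps)\}$ satisfy $\sum_ic'_{ij}\le aC_j$.

If $\lambda_{ij}>0$, then $V'_{ij}$ is almost surely finite by \eqref{eq:reduce}. So when $r_i=0$, \eqref{eq:dominate} forces $c_{ij}=1$ for all such $j$, and $y_i(c')=0$. When $r_i>0$, put $w_i=\eps/r_i$. By \eqref{eq:dominate},
\begin{align*}
\E(V'_{ij}-w_i)^+&\ge\int_{w_i}^\infty(1-c_{ij}-r_is)^+\,ds\\
&=(1-\eps)^2\frac{(1-c'_{ij})^2}{2r_i}.
\end{align*}
Sum \eqref{eq:reduce} over the files with $r_i>0$, and use \eqref{eq:little} and \eqref{eq:CS}:
\[
(1-\eps)^3\frac R{R'}\,\Lambda G(a\bC)\le\Lambda D+\frac M\eps+\frac{R'}{\eps^3\nu}\le\Lambda D+\frac\Gamma{\eps^5}.
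\]
By \eqref{eq:bprime}, the coefficient on the left satisfies
\[
(1-\eps)^3\frac R{R'}=\frac{(1-\eps)^2}{1+\eps}\Big(1-\eps-\frac1a\Big)\ge1-\frac1a-4\eps .
\]
This proves \eqref{eq:general}. For the last assertion, apply Proposition~\ref{pr:upper} with cache sizes $a\bC$, bound $G(a\bC)$ by \eqref{eq:general}, and let $\eps\to0$ slowly.
\end{proof}

Without caches, $G(a\bC)$ does not depend on $a$. Letting $a\to\infty$ then shows that the square-root rule is asymptotically optimal among all codes in heavy traffic, for arbitrary $\lambda_{ij}$.

\subsection{Transmission errors}
We return to the setting of Section~\ref{sec:common} and use the fixed-rate fading model of \cite{Panju}. Time is divided into slots of length $1/R$, with a uniform random offset, and each slot carries a packet of $F$ bits. Each user receives each packet with probability $\gamma>0$, and otherwise the packet is erased. Erasures are independent across slots and independent of the requests. They may be correlated across users.

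The erasure pattern is part of $\omega$, so the server may use it. In (A3) and in the definition of $V_{ij}$, the signal is replaced by the part that user $j$ receives. Let $D^*_\gamma$ be the minimum mean delay.

\begin{theorem}\label{th:errors}
With a common profile and a common integer cache size $C<M$,
\begin{multline*}
(1-3\eps)\frac{D_0}\gamma-\frac{3L(M+C)}{\eps^4\Lambda}\le D^*_\gamma\\
\le(1+9\eps)\frac{D_0}\gamma+O\Big(\frac1{\eps^3\gamma R}\Big),
\end{multline*}
where the implied constant is absolute. Hence $D^*_\gamma\sim D_0/\gamma$ if $RD_0\to\infty$ and $\Lambda D_0/(\gamma LM)\to\infty$. The upper bound needs no feedback.
\end{theorem}
\begin{proof}
The signal received by user $j$ satisfies (A1) with rate $\gamma R$. Apply \eqref{eq:common} to this user alone. Its mean delay is at least $(1-3\eps)D_0/\gamma-3(M+C)/(\eps^4\lambda_j)$. Averaging with the weights $\lambda_j/\Lambda$ gives the lower bound.

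For the upper bound, group the slots into frames of $n=\lceil1/(\gamma\eps^3)\rceil$ slots, with a uniform random offset. Each frame carries $k=\lceil(1-\eps)\gamma n\rceil$ files in a Reed--Solomon code, so that any $k$ of its packets suffice. Such a code exists for large $F$. By Chebyshev's inequality, a given user fails to decode a given frame with probability at most $1/(\eps^2\gamma n)\le\eps$.

Simulate the uncoded scheme of Theorem~\ref{th:common} on a link of rate $\widetilde R=kR/n\ge(1-\eps)\gamma R$. At most $k$ simulated transmissions end during one frame. Send these files in the next frame. Each release is then carried by a frame that starts after it and ends within $\Delta=K_\eps/\widetilde R+2n/R$ of it.

A request for file $i>C$ tries the first release after its arrival. After a failure, it tries the first release after the end of the failed frame. The attempts use distinct frames, chosen independently of the erasures. Its mean delay is therefore at most
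\[
\frac{\tau_i}2+\Delta+\frac\eps{1-\eps}(\tau_i+\Delta)=\frac{1+\eps}{1-\eps}\cdot\frac{\tau_i}2+\frac\Delta{1-\eps}.
\]
Finally, $\sum_{i>C}p_i\tau_i/2\le(1+\eps)S^2/(2\widetilde R)$. The result follows because $(1+\eps)^2/(1-\eps)^2\le1+9\eps$ and $\Delta=O(1/(\eps^3\gamma R))$.
\end{proof}

The factor $1/\gamma$ does not depend on the number of users. In contrast, repeating a file until all its requesters have received it, as in \cite{Panju}, costs a maximum of geometric variables. With independent erasures and fixed $\gamma<1$, this grows logarithmically in the number of requesters.

\section{Comparison of Coded and Uncoded Schemes}\label{sec:compare}
We now show that coding can give large gains outside the conditions of Theorem~\ref{th:common}.

\subsection{Moderate load}
Let the profile be uniform, let $M$ and $L$ be even, and take $C=M/2$ and $\lambda_j=R/2$. The code of \cite{MAN} serves one request from every user with $L/(L+2)<1$ files of transmission. Start one such round every $1/R$ seconds, with a separate FIFO queue for each user. Each queue is a slotted M/D/1 queue with load $1/2$, so $D^*\le2/R$.

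On the other hand, $D_0=M/(8R)$ and $\Lambda D_0\ge\Gamma/16$. Thus $D^*/D_0\le16/M$, although $\Lambda D_0$ is of the order of $\Gamma$. The scale $\Gamma$ in \eqref{eq:heavy} is therefore the right one for this family. As $M\to\infty$, the ratio $D^*/D_0$ tends to zero when $\lambda_j/R=1/2$, and to one when $\lambda_j/R\to\infty$. This agrees with the crossover observed in \cite{Panju}.

\subsection{Different popularity profiles}
Call a scheme \emph{file-wise} if each transmitted bit depends on one file, and each cache consists of separate parts for separate files. All uncoded schemes are file-wise. For such a scheme, let $r_i$ be the link rate spent on file $i$, and let $c_{ij}$ be the mean entropy of its part of cache $j$. Decoding needs one unit of entropy about $W_i$, so \eqref{eq:dominate} holds with $\sum_ir_i\le R$ and $\sum_ic_{ij}\le C_j$. Hence $\E V_{ij}\ge(1-c_{ij})^2/(2r_i)$. Proposition~\ref{pr:reduce} with $w=0$ and \eqref{eq:CS} then give
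\begin{equation}\label{eq:filewise}
D\ge(1-\eps)G(\bC)-\frac{2LM}{\eps^2\Lambda}.
\end{equation}
As $\Lambda\to\infty$ with everything else fixed, no file-wise scheme improves on $G(\bC)$. The basic index coding example \cite{BK} shows that a coded scheme can.

\begin{prop}\label{pr:example}
Let $L\ge2$ and $a\ge1$ satisfy $t:=1-(a-1)(L-1)>0$. For every $\kappa<Lt^2$ there are $M$, $\bC$ and $(\pi_{ij})$ such that $G(a\bC)>0$ and $G(a\bC)\ge\kappa D^*$ for all $\Lambda$.
\end{prop}
\begin{proof}
Arrange $M=nL$ files in $n$ rows and $L$ columns, and let $C_j=n(L-1)$. Fix $\delta>0$ and put $T=nL(L-1+\delta)$. Let $\pi_{ij}=\delta/T$ if file $i$ is in column $j$, and $\pi_{ij}=1/T$ otherwise.

In the coded scheme, user $j$ stores all files outside column $j$. The server sends the $n$ row sums, taken bitwise modulo two, in cyclic order. Hence
\[
D^*\le\frac\delta{L-1+\delta}\cdot\frac{n+2}{2R}.
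\]
Any $c$ that is feasible for $a\bC$ has $\sum_{i,j}(1-c_{ij})\ge nLt$. For each $i$, the Cauchy--Schwarz inequality gives
\[
\sum_j(1-c_{ij})\le\sqrt{y_i(c)}\,\sqrt{T(L-1+1/\delta)} .
\]
Therefore $2R\,G(a\bC)\ge(nLt)^2/\big(T(L-1+1/\delta)\big)$, and
\[
G(a\bC)\ge\frac n{n+2}\cdot\frac{Lt^2}{1+\delta(L-1)}\,D^* .
\]
Take $\delta$ small and $n$ large.
\end{proof}

With $a=1$, Proposition~\ref{pr:example} and \eqref{eq:filewise} show that coding can gain a factor arbitrarily close to $L$ as $\Lambda\to\infty$. So uncoded multicasting need not take over when the profiles differ.

For $1<a\le3/2$, take $L=1+\lfloor1/(2(a-1))\rfloor$. Then $t\ge1/2$ and $Lt^2>1/(8(a-1))$. The factor $a/(a-1)$ in Theorem~\ref{th:general} therefore cannot be lowered to $1/(8(a-1))$, and its order as $a\to1$ is correct.

\section{Conclusion}\label{sec:conclusion}
We have bounded the mean delay of all stationary, zero-error caching and delivery schemes for files of equal size under Poisson requests. With a common profile and cache size, uncoded multicasting is asymptotically optimal in heavy traffic. With arbitrary request rates, it is asymptotically within a factor of two of the optimum once the mean cache occupancy is doubled.

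The error terms are too large to give useful numbers for the small systems simulated in \cite{Panju}. We have not determined the exact delay at moderate load. We also do not know the best constant in Theorem~\ref{th:general}, or whether some fixed enlargement of the caches removes the loss in delay altogether.

\end{document}
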